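\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\gstp}{\textsc{GSTP}\xspace}
\newcommand{\mogstp}{\textsc{MOGSTP}\xspace}
\newcommand{\cfc}{\textsc{CFC}\xspace}
\newcommand{\msat}{\textsc{Monotone 3-SAT}\xspace}

\title{Four Tiles per Clause: A Short Proof that Makespan-Optimal\\
Generalized Sliding-Tile Puzzles are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized sliding-tile puzzle (\gstp), labeled square tiles move in parallel on an obstacle-free grid, and no tile may follow another around a corner. Gozon and Yu showed that deciding whether an instance can be solved within a given makespan is NP-complete, with or without an enclosing grid. We give a simpler proof, taking coordinates to be written in unary for membership in NP. The reduction starts from monotone 3-SAT and uses four tiles per clause and no other tiles. Every tile must follow a shortest path without waiting, and all tiles start on cells of one checkerboard color. The corner rule therefore never applies, and the possible collisions can be read off from a table of four linear expressions.
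\end{abstract}

\section{Introduction}\label{sec:intro}
The $15$-puzzle has one empty cell, or \emph{escort}, and its tiles move one at a time. The \emph{generalized sliding-tile puzzle} (\gstp) of Gozon and Yu~\cite{GY} allows any rectangular board, any positive number of escorts, and simultaneous moves. It models robots in warehouses and automated garages. It differs from classical multi-agent pathfinding (MAPF) by the \emph{corner-following constraint} (\cfc), which forbids a tile to enter a cell while the occupant leaves it at a right angle.

The main complexity result of~\cite{GY} is that the decision version of makespan minimization for \gstp is NP-complete, with or without an enclosing grid. The proof runs a train of variable, security, padding and clause cars between two moving rails. Several kinds of tiles in the train have time to spare, so one must rule out everything else that they could do with it. We show that none of this machinery is needed. Our contributions are the following.
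\begin{itemize}
\item We reprove the theorem, for instances with unary coordinates, by a reduction that has one tile for each clause and one for each occurrence of a literal (Theorem~\ref{t:main}). Each tile travels straight, apart from one or two sidesteps, and its only freedom is when to take them. There are no variable gadgets, no walls and no planar embedding.
\item We recover the extension in~\cite{GY} to square grids $G$ with exactly $\lfloor |G|^\epsilon\rfloor$ escorts, where $|G|$ is the number of cells and $0<\epsilon<1$ is a fixed rational (Corollary~\ref{c:escorts}).
\end{itemize}
The hardness proof assumes only that 3-SAT is NP-hard. Membership in NP uses a classical bound on pebble motion. The asymptotic makespan bounds of~\cite{GY} are a separate result, which we do not revisit.

\section{Related Work}
Ratner and Warmuth~\cite{RW} proved that solving the $(N^2-1)$-puzzle optimally is NP-hard, and Demaine and Rudoy~\cite{DR} later gave a simpler proof. The reduction in~\cite{GY} starts from the problem 2/2/4-SAT of~\cite{RW}. For tiles that are colored instead of individually labeled, Gozon and Yu~\cite{GYcolor} proved hardness with a single escort.

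The construction closest to ours is that of Demaine, Fekete, Keldenich, Meijer and Scheffer~\cite{DFKMS}, who proved that makespan minimization is NP-hard on obstacle-free grids without \cfc. They reduce from \msat using variable robots, clause robots, a checker robot for each literal, and groups of auxiliary robots that act as moving obstacles. A checker signals a false literal by waiting. We borrow their idea of letting literal robots cross the path of a clause robot. The device of controlling a tile by placing its goal at a distance equal to the makespan appears in both~\cite{DFKMS} and~\cite{GY}. Also without \cfc, Eiben, Ganian and Kanj~\cite{EGK} obtained hardness for constant makespan from a planar version of 3-SAT.

The idea of sending positive and negative clauses in opposite directions, so that inconsistent choices collide, is taken from Yu's reduction for planar graphs~\cite{Yu} and Geft's for grids with holes~\cite{Geft}. Geft also separates agents by the diagonals on which they lie, as we do. His reduction has just one agent per clause, but it confines the agents to corridors of obstacles laid out along a planar embedding of the formula. This does not transfer directly to \gstp, where a tile already at its goal can step aside and return. Our remaining ingredient, checkerboard parity, is a standard tool for grid puzzles.

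\section{Preliminaries}\label{sec:prelim}
\subsection{The Generalized Sliding-Tile Puzzle}
The board is either a rectangle $G\subset\mathbb Z^2$, called the \emph{enclosing grid}, or all of $\mathbb Z^2$. Tiles $1,\dots,N$ have distinct starts $s_1,\dots,s_N$ and distinct goals $g_1,\dots,g_N$. Empty cells are called escorts, and there is at least one. A \emph{plan} gives each tile $i$ a sequence of cells $p_i(0)=s_i,\,p_i(1),\dots$ in which consecutive cells are equal or share a side. The plan is \emph{feasible} if, for all $i\ne j$ and $t\ge0$, none of the following occurs:
\begin{itemize}
\item a \emph{meeting}: $p_i(t)=p_j(t)$;
\item a \emph{swap}: $p_i(t+1)=p_j(t)$ and $p_j(t+1)=p_i(t)$;
\item a \emph{\cfc violation}: $p_i(t+1)=p_j(t)$, and the two tiles move in perpendicular directions between times $t$ and $t+1$.
\end{itemize}
Its \emph{makespan} is the least $T$ such that $p_i(T)=g_i$ for all $i$.

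\medskip
\noindent\textbf{\mogstp}\\
INSTANCE: A board, the starts and goals of the tiles, and an integer $K\ge1$.\\
QUESTION: Does some feasible plan have makespan at most $K$?
\medskip

Coordinates and grid dimensions are written in unary, as they effectively are when a board is listed cell by cell. This convention is implicit in the proof of membership in NP in~\cite{GY}, and it only strengthens the hardness statement.

\subsection{Monotone 3-SAT}
We number the variables $1,\dots,n$ and write the two literals of variable $i$ as the integers $i$ and $-i$.

\medskip
\noindent\textbf{\msat}\\
INSTANCE: Clauses $1,\dots,m$, where clause $j$ consists of three literals $\ell_{j0}\le\ell_{j1}\le\ell_{j2}$, not necessarily distinct, that have a common sign $\sigma_j\in\{1,-1\}$.\\
QUESTION: Does some assignment make a literal true in every clause?
\medskip

The hardness of this problem is well known, and it follows at once from that of 3-SAT~\cite{Karp}. For each variable $i$, replace the literal $-i$ everywhere by a new variable $i'$, and add a clause with literals $-i',-i',-i$. A satisfying assignment of the old formula extends to the new one by making $i'$ the negation of $i$. Conversely, the added clause allows $i'$ to be true only when $i$ is false.

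\subsection{Feasibility and Known Makespan Bounds}
This subsection is needed only for membership in NP. Kornhauser, Miller and Spirakis~\cite{KMS} proved the following. If one placement of labeled pebbles on a graph with $v$ vertices can be turned into another by moving one pebble at a time to an adjacent empty vertex, then $O(v^3)$ such moves suffice.

\begin{lemma}\label{l:np}
\mogstp is in NP, with or without an enclosing grid.
\end{lemma}
\begin{proof}
It suffices to show that every solvable instance has a feasible plan of polynomial makespan, since an optimal plan is then a certificate.

Suppose that there is an enclosing grid. In a feasible step, a tile enters an occupied cell only if the occupant moves in the same direction. The step can therefore be performed one tile at a time, starting from the front of each line of moving tiles. Conversely, moving a single tile to an adjacent empty cell is a feasible step. So $O(|G|^3)$ steps suffice by~\cite{KMS}.

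On $\mathbb Z^2$, translate the starts and goals into a square $[1,D]^2$ of polynomial size. Repeatedly take a topmost tile $i$ in the square, and move it up to row $D+1$, right to column $D+i$, and down to $(D+i,D)$. This reaches the same configuration from the starts as from the goals, in $O(N(D+N))$ steps. Follow the first sequence by the reverse of the second.
\end{proof}

\section{Intractability of \mogstp}\label{sec:hard}

\begin{theorem}[Gozon and Yu~\cite{GY}]\label{t:main}
\mogstp, with coordinates and grid dimensions in unary, is NP-complete both with and without an enclosing grid. The enclosing grid may be required to be square.
\end{theorem}

We outline the reduction, describe its one gadget, and then prove that it is correct.

\subsection{Proof Outline}
Each occurrence of a literal is a tile that starts in the row of its variable. Positive literals travel right and negative literals travel left (Fig.~\ref{fig:sketch}). Two complementary literals are thus on a collision course, and one of them must sidestep early. Later, each clause tile crosses the rows in one of three lanes, one for each of its literals. A literal tile that has sidestepped blocks its own lane. So every clause needs a literal that does not sidestep early, and these literals can all be made true.

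\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,scale=0.9,font=\small]
\foreach \x in {4.2,4.55,4.9}{
  \draw[gray,->] (\x,-1.2)--(\x,1.4);
  \draw[gray,->] (-\x,1.2)--(-\x,-1.4);
}
\draw[dotted] (-5.8,0)--(5.8,0) node[right]{row $3i$};
\fill[blue] (-2.45,-0.15) rectangle (-2.15,0.15);
\draw[blue,thick,->] (-2.15,0)--(-0.1,0);
\draw[blue,thick,dashed,->] (-1.3,0)--(-1.3,-0.35)--(5.8,-0.35);
\node[blue] at (-2.4,-0.55) {literal $i$};
\fill[red] (2.15,-0.15) rectangle (2.45,0.15);
\draw[red,thick,->] (2.15,0)--(0.1,0);
\draw[red,thick,dashed,->] (1.3,0)--(1.3,0.35)--(-5.8,0.35);
\node[red] at (2.4,0.55) {literal $-i$};
\fill[blue] (4.75,-1.55) rectangle (5.05,-1.25);
\node[blue] at (4.6,-1.9) {positive clause};
\fill[red] (-5.05,1.25) rectangle (-4.75,1.55);
\node[red] at (-4.6,1.9) {negative clause};
\end{tikzpicture}
\caption{Two complementary literal tiles and their clause tiles (not to scale). The dashed routes contain a sidestep. The gray arrows are the lanes of the clause tiles.}
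\label{fig:sketch}
\end{figure}

\subsection{The Gadget}
Fix an instance of \msat with $m,n\ge1$, and put
\[
M=10(m+n),\qquad K=2M.
\]
The gadget of clause $j$ consists of three \emph{literal tiles} $L_{jh}$, for $h\in\{0,1,2\}$, and a \emph{clause tile} $C_j$:
\[
\begin{array}{c|c|c}
\text{tile}&\text{start}&\text{goal minus start}\\ \hline
L_{jh}&\sigma_j\,(-8j-2h-3\ell_{jh},\ 3\ell_{jh})&\sigma_j\,(K-1,\ -1)\\
C_j&\sigma_j\,(M-8j-1,\ -M-1)&\sigma_j\,(-2,\ K-2)
\end{array}
\]
Every goal is at Manhattan distance exactly $K$ from its start. Call a plan \emph{direct} if each tile follows a shortest path to its goal during the first $K$ steps and then rests. In a direct plan, a literal tile makes exactly one vertical move and a clause tile makes exactly two horizontal moves. These moves are the \emph{sidesteps}.

Suppose that by time $t\le K$ the tile $L_{jh}$ has made $a\in\{0,1\}$ sidesteps and $C_j$ has made $b\in\{0,1,2\}$. We call $b$ the \emph{lane} of $C_j$. The positions $(x,y)$ of the two tiles are then determined by
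\begin{equation}\label{eq:pos}
\begin{array}{c|c|c}
\text{tile}&\sigma_j(x+y)&\sigma_j(x-y)\\ \hline
L_{jh}&t-2(4j+h+a)&t-8j-2(h+3\ell_{jh})\\
C_j&t-2(4j+b+1)&2M-8j-t
\end{array}
\end{equation}
Define $T_0=8m+4$ and $\tau_{jh}=M+h+3\ell_{jh}$. Since $-n\le\ell_{j0}\le\ell_{j1}\le\ell_{j2}\le n$, we have
\begin{equation}\label{eq:times}
T_0<\tau_{j0}<\tau_{j1}<\tau_{j2}\le K-2.
\end{equation}

\begin{lemma}\label{l:meet}
In a direct plan, two tiles meet at a time $t\in[0,K]$ exactly in the following cases.
\begin{enumerate}
\item[(A)] They are $L_{jh}$ and $C_j$, the time is $t=\tau_{jh}$, and their sidestep counts satisfy $h+a=b+1$.
\item[(B)] They are $L_{jh}$ and $L_{j'h'}$ with $\ell_{jh}=-\ell_{j'h'}$, the time is $t=4j+h+4j'+h'$, which lies in $[8,T_0]$, and neither has yet sidestepped.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Gadgets of the same sign.} Two such tiles meet exactly when both of their entries in~\eqref{eq:pos} agree. Since $h+a$ and $b+1$ lie in $\{0,1,2,3\}$, the first entries can agree only within one gadget. There, the three literal tiles have different second entries, because $h+3\ell_{jh}$ is strictly increasing in $h$. Equating the entries of $L_{jh}$ and $C_j$ gives (A).

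\emph{Gadgets of opposite signs.} The tile $C_j$ always has $\sigma_jx\ge M-8m-3>0$, so two clause tiles do not meet. If $C_j$ met $L_{j'h}$, their second entries would sum to zero. This would give $M=4j+4j'+h+3\ell_{j'h}\le 8m+2+3n$, which is false. Finally, let $L_{jh}$ and $L_{j'h'}$ have literals $i>0$ and $-i'<0$, and sidestep counts $a$ and $a'$. Their rows are $3i-a$ and $3i'+a'$, which agree exactly when $i=i'$ and $a=a'=0$. Their columns are then $t-8j-2h-3i$ and $-t+8j'+2h'-3i$, and equating these gives (B).
\end{proof}

\subsection{Complete Specification and Reductions}
The \mogstp instance consists of the $4m$ tiles above and the bound $K$. Lemma~\ref{l:meet} allows no meeting at time $0$ or $K$, so the starts are distinct, as are the goals. All starts lie in $[-K,K]^2$, so every direct plan stays in the square $Q=[-2K,2K]^2\cap\mathbb Z^2$. The board may be $\mathbb Z^2$ or any rectangle containing $Q$, such as $Q$ itself.

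\begin{lemma}\label{l:direct}
There is a feasible plan of makespan at most $K$ if and only if some direct plan has no meeting.
\end{lemma}
\begin{proof}
Every tile is at distance $K$ from its goal, so a plan of makespan at most $K$ agrees with a direct plan up to time $K$. Conversely, take a direct plan with no meeting. By~\eqref{eq:pos}, every tile has $x+y\equiv t\pmod 2$ at each time $t\le K$. Hence $p_i(t+1)\ne p_j(t)$ for all tiles $i,j$ and all $t<K$, which excludes both swaps and \cfc violations. After time $K$, nothing moves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Membership in NP is Lemma~\ref{l:np}, and the instance can be written down in polynomial time. By Lemma~\ref{l:direct}, it remains to show that the formula is satisfiable if and only if some direct plan has no meeting.

Given a satisfying assignment, choose in each clause $j$ an index $h_j$ whose literal is true. Let the chosen literal tiles sidestep in step $K$, and all other literal tiles in step $1$. Let $C_j$ sidestep in the first $h_j$ and the last $2-h_j$ of its $K$ steps. By Lemma~\ref{l:meet} and~\eqref{eq:times}, meetings are possible only at times in $[2,K-2]$. At those times $C_j$ has $b=h_j$, while $L_{jh}$ has $a=0$ if $h=h_j$ and $a=1$ otherwise. In both cases $h+a\ne b+1$, so (A) does not occur. A meeting of type (B) would need two chosen literals that are complementary, but all chosen literals are true.

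Conversely, take a direct plan with no meeting. Call a literal tile \emph{straight} if it has not sidestepped by time $T_0$. By (B), no two straight tiles have complementary literals, so some assignment makes the literals of all straight tiles true. Suppose that clause $j$ has no straight tile. By~\eqref{eq:times}, each $L_{jh}$ then has $a=1$ at time $\tau_{jh}$. So, by (A), $C_j$ is not in lane $h$ at time $\tau_{jh}$, for $h=0,1,2$. As its lane never decreases, that lane is at least $1$ at time $\tau_{j0}$, at least $2$ at time $\tau_{j1}$, and at least $3$ at time $\tau_{j2}$. This is impossible, so the assignment satisfies every clause.
\end{proof}

The number of escorts can be reduced by padding with stationary tiles, as in~\cite{GY}.

\begin{corollary}\label{c:escorts}
For every fixed rational $0<\epsilon<1$, \mogstp remains NP-complete on square grids $G$ with exactly $\lfloor|G|^\epsilon\rfloor$ escorts.
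\end{corollary}
\begin{proof}
Fix an integer $c\ge\max\{1/\epsilon,\,1/(1-\epsilon)\}$. Take a square $G\supseteq Q$ with $|G|=|Q|^c$, and let $k=\lfloor|G|^\epsilon\rfloor$. Then $k\ge|Q|$ and
\[
|G|-k\ \ge\ |G|^\epsilon\bigl(|G|^{1-\epsilon}-1\bigr)\ \ge\ |Q|\ \ge\ 4m.
\]
We can therefore add $|G|-k-4m$ tiles outside $Q$, each starting at its goal, which leaves exactly $k$ escorts. A feasible direct plan for the original tiles stays in $Q$, so it remains feasible when the new tiles rest. Conversely, deleting the new tiles from a feasible plan leaves a feasible plan.
\end{proof}

Rationality is used only to compute $k$, which any reduction to such instances must do. The proof applies to every $0<\epsilon<1$ for which $k$ can be computed in time polynomial in $|G|$.

\section{Conclusion and Discussion}
Makespan minimization for \gstp is hard even when no tile can afford to wait and each tile deviates from a straight line by at most two sidesteps. By the parity argument in Lemma~\ref{l:direct}, the rules about following play no part in this. The same $4m$ tiles therefore prove hardness when all following is forbidden. They also prove it when \cfc is dropped, which gives the hardness theorem of~\cite{DFKMS} without its variable and auxiliary robots. Like the reduction in~\cite{GY}, ours needs a growing number of escorts, and it does not address labeled tiles with a constant number of escorts.

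\end{document}
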